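# Tight Mistake Bounds for Online Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many mistakes the method of relaxed projections makes when an adversary presents $m$ closed convex subsets of a Hilbert space in any order. Suppose that the sets contain a common ball of radius $r$ whose center is within distance $R$ of the starting point, and put $B=R^2/r^2$. With relaxation parameters equal or close to 2, the number of mistakes is $O((m\log 2m)^{\lfloor B\rfloor})$, with a constant that depends only on $B$. If $B$ is not an integer, then no rule for choosing the parameters in $[0,2]$ achieves a smaller exponent. We also locate the relaxation threshold that separates polynomially many mistakes from infinitely many, and show that eight sets can force $\exp(cB/\log B)$ reflections.

**Running title:** Mistake Bounds for Projection Algorithms.

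**Key-words:** Online learning, convex feasibility, mistake bound, relaxation method, reflection, passive-aggressive algorithms.

## 1 Introduction

A projection algorithm for the convex feasibility problem can be read as an online learner. It holds a point, is shown a constraint, and errs if the point violates that constraint. It then moves toward its projection onto the constraint set, by a multiple $\lambda_t\in[0,2]$ of the distance. The passive-aggressive algorithms of Crammer et al. [6] have this form. Censor, Reich and Zaslavski [5] analyzed them under general conditions on the step sizes, and proposed looking for tight online performance bounds for projection algorithms themselves. Their estimates count only the rounds whose loss reaches a fixed positive level. They need a positive lower bound on the step sizes in those rounds, and they blow up as $\lambda_t$ approaches 2. We count every mistake, however small, and answer the following question: how many mistakes does the best choice of relaxation parameters make on $m$ constraints?

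Let the sets contain a common ball of radius $r$, centered within distance $R$ of the starting point, and let $B=R^2/r^2$. For every fixed noninteger $B>1$, the answer is
$$m^{\lfloor B\rfloor+o(1)}.$$
Reflections ($\lambda_t=2$) achieve this bound for arbitrary closed convex sets in any Hilbert space (Theorem 2.8). No other choice does better, even if the sets are half-spaces in dimension $\lfloor B\rfloor$ and are known to the learner in advance (Theorem 3.1). Thus the quantity $B$, which is the mistake bound in Novikoff's perceptron theorem [11], is here the degree of the mistake bound.

The closest earlier work concerns the relaxation method of Agmon [1] and of Motzkin and Schoenberg [10]. The latter proved that reflecting in a most violated constraint solves a finite system of linear inequalities in finitely many steps if the solution set has an interior point. Goffin [7] extended finite termination to a range of parameters below 2, governed by the obtuseness of the polyhedron. Explicit bounds for reflections in half-spaces taken in arbitrary order, called foldings, arise in the work on pinned billiard balls of Athreya, Burdzy and Duarte [2] and of Burdzy and Duarte [4]. The related collision bound of Burago, Ferleger and Kononenko [3] is exponential in the number of walls. We know of no earlier bound for the reflection method that is polynomial in $m$ for fixed $B$, even for half-spaces.

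For general convex constraints, finite termination is usually obtained by lengthening each step by an additive amount or by perturbing the sets; see Kolobov, Reich and Zalas [9] and the recent discussion in [8]. Such methods lie outside our class, and when $r$ is known they can be tuned to make at most $B$ mistakes. Our results measure the cost of doing without this device.

Our proof applies a perceptron-type argument to nonnegative combinations of the step directions. The argument has $\lfloor B\rfloor$ stages, each of which retains a fraction of order $1/(m\log 2m)$ of the mistakes. Section 2 gives this proof and specializes it to the learning tasks of [5]. We then treat linear inequalities (Section 3), smaller relaxation parameters (Section 4) and problems with few sets (Section 5).

## 2 Convex feasibility

Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$, and let $P_C$ denote the metric projection onto $C$. Logarithms are to base 2.

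**Algorithm 2.1** ***Online Relaxed Projections***

**Initialization:** *Choose $w^1\in H$ and $\lambda\in[0,2]$.*

**Iterative step:** *(1) Given $w^t$, receive an arbitrary index $i_t\in\{1,\dots,m\}$.*

*(2) Calculate $p^t=P_{C_{i_t}}(w^t)$. Round $t$ is a mistake if $p^t\neq w^t$.*

*(3) Choose $\lambda_t\in[\lambda,2]$.*

*(4) Update: $w^{t+1}=w^t+\lambda_t(p^t-w^t)$.*

We denote the total number of mistakes by $M$. Our standing assumption is that, for some $u\in H$ and $R\ge r>0$,
$$\{w\mid \|w-u\|\le r\}\subseteq\bigcap_{i=1}^mC_i,\qquad \|w^1-u\|\le R,\qquad B:=R^2/r^2. \tag{2.1}$$

In examples we verify (2.1) by the following *margin test*. Suppose that each $C_i$ is a finite intersection of half-spaces, and that all their unit inner normals have inner product greater than $B^{-1/2}$ with one unit vector $e$. Then (2.1) holds with $u=w^1+Re$ and $r=RB^{-1/2}$, for all large $R$.

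For the upper bounds we assume that $\lambda>1$. We delete the rounds that are not mistakes, since they do not change the iterate. Write
$$w^{t+1}-w^t=\sigma_ta^t,\qquad \sigma_t>0,\qquad\|a^t\|=1,\qquad L_t:=\sum_{q<t}\sigma_q .$$
The point $p^t=w^t+\sigma_ta^t/\lambda_t$ lies on the segment from $w^t$ to $w^{t+1}$. Since $\langle a^t,w-p^t\rangle\ge0$ for all $w\in C_{i_t}$, we have
$$\langle a^t,p^q-p^t\rangle\ge0\quad\text{whenever } i_q=i_t. \tag{2.2}$$

Call a finite nonempty interval $I$ of rounds *$b$-directed* if there is a $z\in H$ with $\|z\|^2\le b$ and $\langle a^t,z\rangle\ge1$ for all $t\in I$.

**Lemma 2.2** *Let $0<\epsilon<1$. Every finite initial segment of rounds can be split into at most $1+B/(2\epsilon)$ intervals, each of which is $B(1-\epsilon)^{-2}$-directed.*

**Proof.** Since $u-ra^t\in C_{i_t}$, we have $\langle a^t,u-p^t\rangle\ge r$. As $\lambda_t\le2$, this gives $\langle a^t,u-w^t\rangle\ge r+\sigma_t/2$. Hence
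$$\|w^t-u\|^2-\|w^{t+1}-u\|^2\ge2r\sigma_t .$$
It follows that $\|w^t-u\|\le R$ and $L_t\le R^2/(2r)$. Split the rounds according to the value of $\lfloor L_t/(\epsilon r)\rfloor$. If $q$ is the first round of one of the resulting intervals, then $\langle a^t,u-w^q\rangle\ge(1-\epsilon)r$ throughout that interval. Take $z=(u-w^q)/((1-\epsilon)r)$. ■

Until Theorem 2.8, fix a $b$-directed interval $I$ and scale $z$ so that $\|z\|^2=b$. Note that $b\ge1$. Put
$$\beta:=\sqrt b,\qquad\theta:=1-1/\lambda\in(0,1/2],\qquad\omega:=1-2\theta .$$

Define the *weight* of $v\in H$ by
$$\mu(v):=b-\min_{c\ge0}\|z-cv\|^2. \tag{2.3}$$
It equals $\langle v,z\rangle^2/\|v\|^2$ if $\langle v,z\rangle>0$, and zero otherwise. Call $v$ *normalized* if $\|v\|^2=\langle v,z\rangle$. In that case $\|v\|^2=\mu(v)$ and $\|z-v\|^2=b-\mu(v)$. The minimizing multiple $cv$ in (2.3) is normalized and has the same weight as $v$.

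A *ladder of weight $\mu$* is a set $E\subseteq I$, together with normalized vectors $v^t$, $t\in E$, of weight at least $\mu$, such that
$$\langle v^t,w^q-w^{t+1}\rangle\ge0\quad\text{for all }q,t\in E\text{ with }q\le t. \tag{2.4}$$
The whole interval $I$, with all $v^t=0$, is a ladder of weight zero. Taking $q=t$ in (2.4) gives $\langle v^t,a^t\rangle\le0$, and therefore $\|z-v^t\|\ge1$. Thus
$$\text{every ladder of weight greater than }b-1\text{ is empty.} \tag{2.5}$$

We raise weights by a passive-aggressive update on several directions at once. Fix $h\in(0,1/2]$. A pair $(v,S)$ is *admissible* if $v$ is normalized, $S\subseteq I$, and $\langle v,a^t\rangle\le0$ for at least one $t\in S$. For such a pair, set
$$D_S:=\{y\mid\langle a^t,y\rangle\ge h\text{ for all }t\in S\},\qquad y_S:=P_{D_S}(v),$$
$$\xi:=(y_S-v)/\theta,\qquad v_S:=v+\xi .$$

By the optimality conditions for the projection, $\xi=\sum_{t\in S}\alpha_ta^t$, where $\alpha_t\ge0$ and $\alpha_t(\langle a^t,y_S\rangle-h)=0$. Put $A:=\sum_{t\in S}\alpha_t$ and $s:=\|\xi\|$. Admissibility and the inclusion $z\in D_S$ give
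$$h/\theta\le s\le\beta/\theta,\qquad s\le A\le\langle\xi,z\rangle\le\beta s. \tag{2.6}$$
Moreover, $\langle\xi,v+\theta\xi\rangle=hA$. Consequently,
$$\|v_S\|^2=\mu(v)+2hA+\omega s^2,\qquad\langle v_S,z\rangle\ge\mu(v)+A. \tag{2.7}$$
We say that $h$ *gives gain $\delta$* if $\mu(v_S)\ge\mu(v)+\delta$ for every admissible pair.

**Lemma 2.3** *If $\lambda\ge2-1/(1+\beta)$, then $h=\theta$ gives gain 1.*

**Proof.** The hypothesis is equivalent to $\omega\beta\le\theta$. By (2.6), $\omega s\le1$ and $1\le s\le A$. Write $\mu=\mu(v)$. Since $2h=1-\omega$, (2.7) yields
$$\|v_S\|^2\le\mu+A+\omega s(s-1)\le\mu+2A-1 .$$
The assertion now follows from the second part of (2.7) and the identity
$$(\mu+A)^2-(\mu+1)(\mu+2A-1)=(A-1)^2.\qquad■$$

The next lemma is a discrete form of Rolle's theorem.

**Lemma 2.4** *Let $\min I\le t_1<\dots<t_n\le\max I+1$. Let $g^1,\dots,g^n$ be vectors of weight at least $\mu$ such that $\langle g^j,w^{t_i}-w^{t_j}\rangle>0$ whenever $i<j$. Then there is a ladder of weight $\mu$ with $n-1$ elements.*

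**Proof.** Put $\psi_j(t):=\langle g^j,w^t-w^{t_j}\rangle$. For $i<n$, the function $\min_{j>i}\psi_j$ is positive at $t_i$ and nonpositive at $t_{i+1}$. Let $q_i\in[t_i,t_{i+1})$ be the first round such that this function is nonpositive at $q_i+1$, and choose $j(i)>i$ with $\psi_{j(i)}(q_i+1)\le0$. For every $l\le i$ we then have
$$\psi_{j(i)}(q_l)>0\ge\psi_{j(i)}(q_i+1).$$
Assigning to $q_i$ the minimizing multiple of $g^{j(i)}$ in (2.3), we obtain (2.4). ■

**Lemma 2.5** *Let $\eta>0$ and let $E\subseteq I$ have $n\ge1$ elements. There is a subset $E'\subseteq E$ with at least $n/(3m\log 2n)$ elements, on which $i_t$ is constant, and a partition of $E'$ into groups of consecutive elements, such that for $q<t$ in $E'$,*
$$\sigma_q\ge\eta(L_t-L_q)\quad\text{if and only if }q\text{ and }t\text{ lie in the same group.} \tag{2.8}$$

**Proof.** Let $t_1<t_2<\cdots$ be the rounds in $E$ at which the most frequent set is presented. There are at least $n/m$ of them. Put
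$$K(i):=\operatorname{card}\{j\ge i\mid\sigma_{t_i}\ge\eta(L_{t_j}-L_{t_i})\}.$$
The set counted here is $\{i,\dots,i+K(i)-1\}$, and $1\le K(i)\le n$. For some power of two $K$, at least a fraction $1/\log 2n$ of the indices satisfy $K\le K(i)<2K$. Call these indices good.

Cut $1,2,\dots$ into consecutive blocks of $K$ indices. Keep every third block, choosing among the three possibilities one that retains at least a third of the good indices. The rounds with good indices in one kept block form a group. For good $i<j$ in the same block, $j-i<K\le K(i)$. For good $i<j$ in different kept blocks, $j-i>2K>K(i)$. This proves (2.8). ■

The main step is that one update can be carried out on a large part of a ladder.

**Lemma 2.6** *Suppose that $h$ gives gain $\delta$, and let $0<\epsilon<\min\{1,\delta\}$. Put*
$$\eta:=\frac{\epsilon\theta h}{15b^3},\qquad N:=\lceil\eta^{-2}\rceil,\qquad\Gamma:=12N\lceil b/h^2\rceil .$$
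*If there is a ladder of weight $\mu$ with $n\ge1$ elements, then there is a ladder of weight $\mu+\delta-\epsilon$ with at least $n/(\Gamma m\log 2n)-1$ elements.*

**Proof.** Note that $\eta<1/2$. Put $W:=2b/\theta$. By (2.6), $\|v\|+A\le W$ for every admissible pair.

Apply Lemma 2.5 to the given ladder. We shall select at least a fraction $3/\Gamma$ of the rounds in each group. To each selected round $t$ we shall assign an index $t^*\in\{t,t+1\}$ and a vector $f^t=v_S=v+\xi$, where $(v,S)$ is admissible and $v$ is one of the ladder vectors. For selected $q<t$ we shall prove that
$$\Lambda:=L_{t^*}-L_{q^*}>0\quad\text{and}\quad\langle f^t,w^{q^*}-w^{t^*}\rangle\ge-4W\eta\Lambda. \tag{2.9}$$

With the vectors $v$ and $\xi$ that belong to $t$, the inner product in (2.9) equals $X+Y$, where
$$X:=\langle v,w^{q^*}-w^q\rangle+\langle\xi,w^{q^*}-p^q\rangle,\qquad Y:=\langle v,w^q-w^{t^*}\rangle+\langle\xi,p^q-w^{t^*}\rangle .$$
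If $q$ and $t$ lie in different groups, then (2.8) gives $\sigma_q<\eta(L_t-L_q)\le\eta(\sigma_q+\Lambda)$. Hence, in this case,
$$\Lambda>0\quad\text{and}\quad X\ge-W\sigma_q\ge-2W\eta\Lambda. \tag{2.10}$$

*Small groups.* From a group with at most $2N$ elements select any one round $t$, and take $t^*=t$, $v=v^t$ and $S=\{t\}$. Then $\xi=sa^t$ and $\theta s=h-\langle v,a^t\rangle$. For an earlier selected round $q$, relations (2.4) and (2.2) give
$$Y\ge\langle v,w^{t+1}-w^t\rangle+\langle\xi,p^t-w^t\rangle=\sigma_t\left(\langle v,a^t\rangle+s/\lambda_t\right)\ge0,$$
because $1/\lambda_t\ge1/2\ge\theta$. Together with (2.10), this proves (2.9).

*Large groups.* Let $G$ be a group with more than $2N$ elements, and let $\bar t$ be its last element. By (2.8), the quantity $L_{\bar t}-L_t$ is multiplied by at most $1-\eta$ from one element of $G$ to the next. Omit $\bar t$ and list every $N$-th remaining element, beginning with the first, as $t_0<t_1<\dots<t_J$. Since $(1-\eta)^N\le\exp(-1/\eta)\le\eta$, the numbers $d_j:=L_{\bar t}-L_{t_j}$ satisfy
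$$0<d_j\le\eta d_{j-1},\qquad 1\le j\le J. \tag{2.11}$$
The number of odd indices $j\le J$ is at least
$$\lfloor(\operatorname{card}(G)-1)/(2N)\rfloor\ge\operatorname{card}(G)/(4N).$$

Let $v:=v^{t_J}$ and $S_j:=\{t_j,\dots,t_J\}$. Each pair $(v,S_j)$ is admissible. Write $y_j:=y_{S_j}$. If $j\le l$, then $y_j\in D_{S_l}$, so
$$\|y_j-y_l\|^2\le\|y_j-v\|^2-\|y_l-v\|^2 .$$
All the numbers $\|y_j-v\|^2$ lie in $[0,b]$. Hence there is a set $O$, containing at least a fraction $1/\lceil b/h^2\rceil$ of the odd indices and no even ones, on which these numbers vary by at most $h^2$. With $l:=\max O$, we have $\|y_j-y_l\|\le h$ for $j\in O$, and therefore
$$\langle a^{t_j},y_l\rangle\ge\langle a^{t_j},y_j\rangle-h\ge0,\qquad j\in O. \tag{2.12}$$

Select the rounds $t_j$, $j\in O$. They form at least a fraction $3/\Gamma$ of $G$. Assign to all of them the vector $v_{S_l}=v+\xi$, so that $y_l=v+\theta\xi$. For a selected $q\in G$, let $q^*=q+1$ if $\langle\xi,a^q\rangle\ge0$, and let $q^*=q$ otherwise.

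If $q<t$ are both selected from $G$, then $X\ge0$. Indeed, if $q^*=q+1$, then $\lambda_q\ge\lambda$ and (2.12) give
$$X=\sigma_q\langle v+(1-1/\lambda_q)\xi,a^q\rangle\ge\sigma_q\langle y_l,a^q\rangle\ge0 .$$
If $q^*=q$, then $X=-\sigma_q\langle\xi,a^q\rangle/\lambda_q\ge0$.

Now let $t=t_j$ with $j\in O$, and let $q$ be any earlier selected round, from any group. Since only odd indices were selected, $q<t_{j-1}$. By (2.11),
$$\Lambda\ge d_{j-1}-d_j\ge d_j/(2\eta)>0 .$$
By (2.4) and (2.2),
$$Y\ge\langle v,w^{t_J+1}-w^{t^*}\rangle+\sum_{t'\in S_l}\alpha_{t'}\langle a^{t'},p^{t'}-w^{t^*}\rangle .$$
The points $w^{t_J+1}$, $w^{t^*}$ and $p^{t'}$ all lie on the polygonal path from $w^{t_j}$ to $w^{\bar t}$, which has length $d_j$. Thus $Y\ge-Wd_j\ge-2W\eta\Lambda$. Combining this with $X\ge0$ or with (2.10), we obtain (2.9) in all cases.

*Removing the error.* Put $\zeta:=5W\eta$ and $g^t:=f^t-\zeta z$. Since $\langle z,w^{t^*}-w^{q^*}\rangle\ge\Lambda$, (2.9) gives
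$$q^*<t^*\quad\text{and}\quad\langle g^t,w^{q^*}-w^{t^*}\rangle>0$$
for all selected $q<t$.

Let $cf^t$ be the minimizing multiple in (2.3). We have $c\|f^t\|\le\beta$, while (2.6) and (2.7) give $\beta\|f^t\|\ge A\ge2h$. Therefore $c\le b/(2h)$ and $c\zeta\le\epsilon/(3b)$. It follows that
$$\|z-cg^t\|^2\le\|z-cf^t\|^2+2c\zeta b+(c\zeta)^2b\le\|z-cf^t\|^2+\epsilon .$$
So $\mu(g^t)\ge\mu(f^t)-\epsilon\ge\mu+\delta-\epsilon$. At least $n/(\Gamma m\log 2n)$ rounds were selected, and Lemma 2.4 completes the proof. ■

**Lemma 2.7** *Let $h,\delta,\epsilon$ and $\Gamma$ be as in Lemma 2.6, and let $k$ be a positive integer with $k(\delta-\epsilon)>b-1$. Then*
$$\operatorname{card}(I)\le(2V\log V)^k,\qquad\text{where }V:=4k\Gamma m .$$

**Proof.** Let $n=\operatorname{card}(I)$ and $Z=\Gamma m\log 2n$. Starting from the ladder $I$, apply Lemma 2.6 $k$ times, keeping a ladder empty once it is empty. The successive sizes satisfy $n_0=n$ and $n_j\le Z(n_{j+1}+1)$, and $n_k=0$ by (2.5). Hence
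$$n\le Z+Z^2+\dots+Z^k\le2Z^k .$$
Thus $x:=(2n)^{1/k}$ satisfies $x\le V\log x$. The function $x/\log x$ is strictly increasing for $x\ge3$, and its value at $2V\log V$ is at least $V$. Therefore $x\le2V\log V$. ■

**Theorem 2.8** *Assume (2.1), and put $k:=\lfloor B\rfloor$ and $\Delta:=k+1-B$. If $\lambda\ge2-r/(3R)$, then for every order of presentation and every choice of $\lambda_t\in[\lambda,2]$, the number of mistakes of Algorithm 2.1 satisfies*
$$M\le\left(c_0\,k^{11}\Delta^{-4}\,m\log 2m\right)^k, \tag{2.13}$$
*where $c_0$ is an absolute constant.*

**Proof.** Let $\epsilon=\Delta/(8k)$ and $b=B(1-\epsilon)^{-2}$. Since $\epsilon\le1/8$ and $B<2k$,
$$b\le B(1+3\epsilon)\le B+6k\epsilon .$$
Hence $k(1-\epsilon)-(b-1)\ge\Delta-7k\epsilon>0$. In particular, $b<2k$. Also $1+\sqrt b\le3R/r$, so Lemma 2.3 shows that $h=\theta$ gives gain 1 on every $b$-directed interval.

Apply Lemma 2.7 with $\delta=1$. As $\lambda\ge5/3$, we have $\theta\ge2/5$. Therefore, with absolute constants,
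$$\eta^{-1}=O(k^4/\Delta),\qquad V=O(k^{10}m/\Delta^2),\qquad\log V=O((k/\Delta)\log 2m).$$
By Lemma 2.2, every finite initial segment of mistakes is a union of at most $9k^2/\Delta\le(9/\Delta)^k$ such intervals. This proves (2.13). ■

For reflections we may enlarge $R$ so that $B$ is replaced by $\lceil B\rceil$ and $\Delta=1$. Thus, with an absolute constant $c_1$,
$$M\le\exp\left(c_1B\log(2mB)\right)\quad\text{if }\lambda=2. \tag{2.14}$$

### 2.1 Special cases

Suppose that the examples in the learning tasks of [5] come from a finite training set, with arbitrary order and repetitions.

In binary classification, let $\ell_t$ be the hinge loss on the example $(x^t,y_t)$. The update $w^{t+1}=w^t+\tau_ty_tx^t$ with $\tau_t=\lambda_t\ell_t/\|x^t\|^2$ is Algorithm 2.1 for the half-spaces $\{w\mid y_t\langle w,x^t\rangle\ge1\}$. If $\|x^t\|\le r_0$ and a vector $\bar u$ has zero loss, then the margin test applies with every $B>r_0^2\|\bar u\|^2$. Thus, on $m$ distinct examples, the step $\tau_t=2\ell_t/\|x^t\|^2$ incurs a positive loss on only
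$$O\left((m\log 2m)^{\lfloor r_0^2\|\bar u\|^2\rfloor}\right)$$
rounds. This step is the endpoint $\gamma_1=2$ excluded in [5, Algorithm 2.1].

In regression the sets are the slabs $\{w\mid|\langle w,x^t\rangle-y_t|\le\varepsilon\}$. If $\|x^t\|\le r_0$ and $u$ fits every example within $\varepsilon'<\varepsilon$, then (2.1) holds with $r=(\varepsilon-\varepsilon')/r_0$.

In the multiclass and cost-sensitive algorithms of [5], each update is a relaxed projection onto a half-space determined by an example and a pair of labels. Under (2.1), Theorem 2.8 applies with $m$ equal to the number of these half-spaces.

## 3 Linear inequalities

We now show that the exponent in (2.13) cannot be lowered by a better step-size rule. The learner may know all the sets and may choose each $\lambda_t\in[0,2]$ in any way.

**Theorem 3.1** *Let $k$ be a positive integer with $k<B$, and let $m\ge3k$. There are at most $m$ half-spaces in $\mathbb R^k$, satisfying (2.1) with $w^1=0$, and a rule for choosing $i_t$ from $w^t$, such that every choice of $\lambda_t\in[0,2]$ leads to*
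$$M\ge\left(\frac m{5k}\right)^k .$$

**Proof.** Let $n\ge1$ be the largest integer with $k(2n+1)\le m$. Then $m<k(2n+3)\le5kn$. For small $\epsilon>0$, choose unit vectors $a_1,\dots,a_k\in\mathbb R^k$ with $\langle a_j,a_{j+1}\rangle=-n\epsilon$ and $\langle a_i,a_j\rangle=0$ for $|i-j|\ge2$. They exist because the prescribed Gram matrix is close to the identity. Put $\zeta_j(w):=\epsilon^j\langle a_j,w\rangle$, and take the half-spaces
$$\{w\mid\zeta_j(w)\ge i\},\qquad1\le j\le k,\quad i=0,1,\dots,2n .$$

Let $e$ be the unit vector in the direction of $\sum_ja_j$. As $\epsilon\to0$, we have $\langle a_j,e\rangle\to k^{-1/2}>B^{-1/2}$. Fix $\epsilon$ so small that the margin test applies and $2n^{k+1}\epsilon^2\le1$.

The adversary finds the least $j$ with $\zeta_j(w^t)<2n$ and presents the inequality $\zeta_j(w)\ge\lfloor\zeta_j(w^t)\rfloor+1$. This round is a mistake. The update raises $\zeta_j$ by some $s\in[0,2]$. It lowers $\zeta_{j-1}$ by $ns$ and $\zeta_{j+1}$ by $n\epsilon^2s$, when these exist, and leaves the other coordinates unchanged.

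A decrease of the first kind is at most $2n$ and affects only a coordinate whose value is at least $2n$. During the first $n^k$ rounds, the decreases of the second kind total at most 1. So all coordinates remain at least $-1$ during these rounds, and the presented inequalities belong to our family.

Suppose that the adversary has no move after $T\le n^k$ rounds, so that all coordinates are at least $2n$. Let $S_j$ be the sum of all the increases of $\zeta_j$. Then $S_k\ge2n$ and $S_j\ge nS_{j+1}$ for $j<k$. Hence $2T\ge S_1\ge2n^k$. At least $n^k$ mistakes therefore occur. ■

For noninteger $B$, take $k=\lfloor B\rfloor$. Theorems 2.8 and 3.1 then agree up to a factor $O((\log 2m)^k)$. We do not know whether this factor is necessary. For integer $B$, they place the exponent between $B-1$ and $B$.

## 4 Smaller relaxation parameters

For $b\ge2$, define
$$\omega^*(b):=\frac{2\sqrt{b-1}}b,\qquad\lambda^*(b):=\frac2{1+\omega^*(b)} .$$
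The function $\omega^*$ is strictly decreasing, with $\omega^*(2)=1$. This threshold goes back to Goffin's analysis of polyhedra [7]. For two lines it is Young's optimal over-relaxation parameter [12]. We show that above it the number of mistakes is polynomial in $m$, for arbitrary convex sets. We keep the notation of Section 2.

**Lemma 4.1** *Let $b\ge2$ and $\chi:=\omega^*(b)-\omega>0$. On every $b$-directed interval, $h=\chi/(4\beta)$ gives gain $h^2\theta^2/(2b)$.*

**Proof.** For an admissible pair, write $\mu=\mu(v)$, $a=\xi/s$, $d=\max\{0,-\langle a,v\rangle\}$ and $\omega^*=\omega^*(b)$. We claim that
$$d(\omega^*\mu-1)\le\mu(1-\omega^*). \tag{4.1}$$
This is clear if $d=0$ or $\mu\le1$. Otherwise, (2.6) gives $\langle a,z-v\rangle\ge1+d$. Bessel's inequality for the orthogonal vectors $v$ and $z-v$ yields
$$\frac{d^2}\mu+\frac{(1+d)^2}{b-\mu}\le1 .$$
Thus $\nu:=\mu-d^2>0$ and
$$b\ge b_0:=\frac{\mu\left(\nu+(1+d)^2\right)}\nu\ge2,\qquad b_0-1=\frac{(\mu+d)^2}\nu .$$
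Consequently,
$$\omega^*\le\omega^*(b_0)=\frac{2(\mu+d)\sqrt\nu}{\mu\left(\nu+(1+d)^2\right)}\le\frac{\mu+d}{\mu(1+d)},$$
which is (4.1).

By (2.6) and (2.7),
$$\|v_S\|^2\left(\mu(v_S)-\mu\right)\ge2(1-h)\mu A+A^2-\omega\mu s^2\ge sQ,$$
where $Q:=2(1-h)\mu+s(1-\omega\mu)$. Since $s\ge2h$ and $\|v_S\|\le2\beta/\theta$, it suffices to prove that $Q\ge h$.

If $\mu\le1/2$, then $Q\ge s/2\ge h$. If $\mu>1/2$ and $\omega\mu\le1$, then $Q\ge\mu\ge h$. Finally, let $\omega\mu>1$, so that $\mu>1$. We have $\theta s=hA/s-\langle a,v\rangle\le h\beta+d$. By (4.1),
$$s(\omega\mu-1)\le\frac{\mu(1-\omega^*+h\beta)}\theta=2\mu\,\frac{1-\omega-3\chi/4}{1-\omega}\le2\mu(1-3\chi/4).$$
Hence $Q\ge2\mu(3\chi/4-h)\ge\mu\chi\ge h$. ■

**Theorem 4.2** *Let $B\ge2$.*

*(i) If $\lambda>\lambda^*(B)$, then there is a number $K$, depending only on $B$ and $\lambda$, such that every run of Algorithm 2.1 under assumption (2.1) makes at most $(2m)^K$ mistakes.*

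*(ii) If $1<\lambda<\lambda^*(B)$, then there are two half-planes and a starting point satisfying (2.1) for which Algorithm 2.1, with alternating order and $\lambda_t=\lambda$, makes infinitely many mistakes.*

**Proof.** (i) By continuity, we can apply Lemma 2.2 with a parameter so small that the resulting $b$ satisfies $\omega<\omega^*(b)$. Let $h$ and $\delta$ be supplied by Lemma 4.1. Apply Lemma 2.7 with $\epsilon=\delta/2$ and $k=\lceil2b/\delta\rceil$. The number of intervals, $k$ and $\Gamma$ depend only on $B$ and $\lambda$, which proves the assertion.

(ii) Put $\varrho=\sqrt{\lambda-1}$ and $c=2\varrho/\lambda\in(0,1)$. Take unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=-c$, and let $C_j=\{w\mid\langle a_j,w\rangle\ge0\}$. In the coordinates $(\langle a_1,w\rangle,\langle a_2,w\rangle)$, start from $(-1,\varrho)$. The step on $C_1$ leads to
$$(\lambda-1,\varrho-\lambda c)=\varrho\,(\varrho,-1).$$
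By symmetry and homogeneity, every round is a mistake.

The unit bisector $e$ of $a_1$ and $a_2$ satisfies $\langle a_j,e\rangle^2=1/B'$, where $B'=2/(1-c)>2$. Since
$$\omega^*(B')=\sqrt{1-c^2}=\omega>\omega^*(B),$$
we have $B'<B$, and the margin test applies. ■

We have not determined the optimal exponent in part (i) when $\lambda<2-r/(3R)$.

## 5 Problems with few sets

For fixed $m$, the bound (2.14) is $\exp(O(B\log 2B))$. We show that its exponent is correct up to logarithmic factors as soon as $m\ge8$.

Let $n\ge7$ be an integer, and put
$$D:=2^n-1,\qquad\epsilon:=\frac1{4D},\qquad\varrho:=\sqrt{1-\epsilon},\qquad T:=\lfloor\exp(D/16)\rfloor .$$
For a sequence of vectors $y=\{y^t\}$, write
$$F_y(t,q):=\langle y^t-\varrho y^{t+1},\,y^q+\varrho y^{q+1}\rangle .$$

**Lemma 5.1** *There are vectors $y^1,\dots,y^{T+1}$ of equal positive norm in a Euclidean space, a unit vector $e$, and indices $i_1,\dots,i_T\in\{1,\dots,8\}$ such that*
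$$F_y(t,q)\le0\quad\text{whenever }q\ne t\text{ and }i_q=i_t, \tag{5.1}$$
$$\langle\varrho y^{t+1}-y^t,e\rangle>(1664\,nD)^{-1/2}\,\|\varrho y^{t+1}-y^t\|\quad\text{for }1\le t\le T. \tag{5.2}$$

**Proof.** Choose signs $\xi_{1-D},\dots,\xi_T\in\{-1,1\}$ such that
$$\sum_{j=1}^D\xi_{t-j}\xi_{q-j}\le D/2\quad\text{for }1\le q,t\le T\text{ with }|q-t|>D. \tag{5.3}$$
Such signs exist. For independent uniform signs, each of these fewer than $T^2/2$ inequalities fails with probability at most $\exp(-D/8)$, by Hoeffding's inequality.

Let $\{\pi_t\}$ be a binary de Bruijn sequence of order $n$. It has period $2^n$, and any $n$ consecutive terms determine their position modulo $2^n$. Let $i_t$ encode the triple $(t\bmod2,\pi_t,\xi_t)$.

Take an orthonormal family consisting of a vector $e$, vectors $e_j$ indexed modulo $2^n$, and vectors $e(\iota,\pi)$ indexed by $\iota\in\{0,1\}$ and the binary words $\pi$ of lengths $1,\dots,n$. Let
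$$c_0=c_{D+1}=0,\qquad c_j=\Big(D^{-1}\sum_{l=0}^{D-j}\varrho^{2l}\Big)^{1/2}\quad(1\le j\le D).$$
Then $c_j\le1$ and $c_j^2-\varrho^2c_{j+1}^2=1/D$ for $1\le j\le D$. Also $\varrho^2c_1^2\ge\varrho^{2D}\ge3/4$. Define
$$f^t:=\sum_{j=1}^ne(t\bmod2,\ \pi_{t-j}\cdots\pi_{t-1}),\qquad g^t:=\sum_{j=1}^Dc_j\xi_{t-j}e_{t-j},$$
$$y^t:=-\sqrt{D/2}\,e+\sqrt6\,f^t+g^t .$$
The norm of $y^t$ does not depend on $t$, and by orthogonality
$$F_y=1/8+6F_f+F_g. \tag{5.4}$$

Let $q\ne t$ and $i_q=i_t$. Since $q$ and $t$ have the same parity,
$$F_f(t,q)=\langle f^t,f^q\rangle-\varrho^2\langle f^{t+1},f^{q+1}\rangle .$$
If $q\equiv t\pmod{2^n}$, this equals $\epsilon n$. Otherwise $l:=\langle f^t,f^q\rangle<n$. Since $\pi_q=\pi_t$, we then have $\langle f^{t+1},f^{q+1}\rangle=l+1$, so $F_f(t,q)\le-1+\epsilon n$. Note that $6\epsilon n\le1/8$.

Next,
$$g^t\mp\varrho g^{t+1}=\sum_{j=0}^D(c_j\mp\varrho c_{j+1})\xi_{t-j}e_{t-j}. \tag{5.5}$$
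If $q\equiv t\pmod{2^n}$, then $\xi_q=\xi_t$ and (5.3) give
$$F_g(t,q)=-\varrho^2c_1^2+D^{-1}\sum_{j=1}^D\xi_{t-j}\xi_{q-j}\le-1/4 .$$
In every case $F_g(t,q)\le9/2$, because $|c_j+\varrho c_{j+1}|\le2$ and
$$\sum_{j=0}^D|c_j-\varrho c_{j+1}|\le2+(1-\varrho)D\le9/4 .$$
By (5.4), $F_y(t,q)\le1/8+1/8-1/4=0$ if $q\equiv t\pmod{2^n}$. Otherwise $F_y(t,q)\le1/8-6+1/8+9/2<0$. This proves (5.1).

Finally,
$$\langle\varrho y^{t+1}-y^t,e\rangle=(1-\varrho)\sqrt{D/2}\ge(128D)^{-1/2}.$$
By (5.5),
$$\|g^t-\varrho g^{t+1}\|^2\le1+\sum_{j=1}^D(c_j^2-\varrho^2c_{j+1}^2)=2 .$$
Hence $\|\varrho y^{t+1}-y^t\|^2\le1+12n+2<13n$, and (5.2) follows. ■

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $B$, there are eight closed convex sets in a Euclidean space, a starting point satisfying (2.1), and an order of presentation for which Algorithm 2.1 with $\lambda=2$ makes at least $\exp(cB/\log B)$ mistakes.*

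**Proof.** Let $n$ be the largest integer with $1664\,n2^n\le B$. Then $D$ is at least a constant multiple of $B/\log B$. With the data of Lemma 5.1, put $w^t=\varrho^ty^t$, $p^t=(w^t+w^{t+1})/2$, and
$$C_i:=\{w\mid\langle w^{t+1}-w^t,w-p^t\rangle\ge0\text{ for all }t\le T\text{ with }i_t=i\}.$$
By (5.2), the margin test applies.

We have
$$\langle w^{t+1}-w^t,p^q\rangle=-\tfrac12\varrho^{t+q}F_y(t,q).$$
By (5.1), this is nonnegative when $q\ne t$ and $i_q=i_t$. It is negative when $q=t$, since $F_y(t,t)=\epsilon\|y^t\|^2$. Therefore $p^q\in C_{i_q}$ for every $q\le T$.

The point $p^t$ is the projection of $w^t$ onto one of the half-spaces that define $C_{i_t}$, and it belongs to $C_{i_t}$. Hence $p^t=P_{C_{i_t}}(w^t)$. Thus $w^1,\dots,w^{T+1}$ is a run of Algorithm 2.1 with $\lambda=2$ in which all $T=\lfloor\exp(D/16)\rfloor$ rounds are mistakes. ■
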